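\documentclass[12pt]{article}
\usepackage[margin=1.04in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\EMBE}{\textup{EMBE}}
\newcommand{\TBE}{\textup{TBE}}
\newcommand{\RBE}{\textup{RBE}}
\newcommand{\LP}{\textup{LP}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Computable Equivalent of the Mixed Backward Error\\ for Roots of Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well the element-wise mixed backward error of approximate roots of a polynomial of degree $d$ can be estimated efficiently. We introduce the Rouch\'e backward error, a measure defined by convex conditions, and show that it agrees with the mixed backward error up to a factor $O(d\log d)$ whenever the latter is at most $1/2$. No assumption on the conditioning or separation of the roots is needed. For Gaussian rational data, linear programming gives an estimate of this quality in polynomial time. We also show that, for every $\alpha\in(0,1)$, an estimate within a factor $d^{1-\alpha}$ is NP-hard to compute.
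\end{abstract}

\section{Introduction}
This article is about checking, after the computation, whether all roots of a polynomial were computed stably. Let
$$f=c_0+c_1x+\cdots+c_dx^d\in\C[x],\qquad c_0c_d\neq0,$$
and let $\hat X=\{\hat x_1,\ldots,\hat x_d\}\subset\C\setminus\{0\}$ be approximations of its roots, listed with multiplicity. They are the exact roots of
$$\hat f=c_d(x-\hat x_1)\cdots(x-\hat x_d)=\hat c_0+\cdots+\hat c_{d-1}x^{d-1}+c_dx^d.$$
Ideally $\hat f$ would belong to
$$\B(\eps)=\Big\{c_dx^d+\sum_{i<d}\tilde c_ix^i~:~|\tilde c_i-c_i|\le\eps|c_i|\text{ for all }i<d\Big\}$$
for some $\eps=O(u)$, where $u$ is the unit round-off. Mastronardi and Van Dooren \cite{MVD} showed that this cannot be guaranteed even for $d=2$, and proposed to let the roots move as well. In the terminology of Telen, Timme and Van Barel \cite{TTVB}, the \emph{element-wise mixed backward error} $\EMBE(\hat X)$ is the least $\eps\ge0$ for which some $\tilde f\in\B(\eps)$ has roots $\tilde x_1,\ldots,\tilde x_d$ with
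$$|\hat x_j-\tilde x_j|\le\eps|\tilde x_j|,\qquad j=1,\ldots,d.$$

Evaluating this measure is a nonconvex optimization problem. This motivated the search in \cite{TTVB} for an equivalent measure that is easy to compute. The candidate there is the \emph{tropical backward error} (TBE) of Tisseur and Van Barel \cite{TVB}, which divides $|c_i-\hat c_i|$ by the least log-concave majorant of the sequence $|c_i|$. Equivalence is shown in \cite{TTVB} for quadratics and, in higher degree, under assumptions that make all roots well-conditioned. It is conjectured there that a small TBE always implies a small EMBE. However, two clusters of roots are enough to separate these measures (Remark~\ref{rem:tbe}). The underlying question therefore remains: is the EMBE equivalent to \emph{any} quantity that can be computed efficiently?

We show that it is. We replace the condition on the roots of $\tilde f$ by the requirement that $\tilde f/\hat f$ be close to $1$ away from $\hat X$. This requirement is convex in $\tilde f$, and we call the resulting measure the \emph{Rouch\'e backward error} (RBE), see Definition~\ref{def:rbe}. Throughout, we put
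$$K(d)=500\,d\,(3+\lceil\log_2d\rceil).$$
The constant has not been optimized. The following summarizes Theorems~\ref{thm:equiv} and~\ref{thm:alg}.

\begin{theorem}\label{thm:intro1}
If $\EMBE(\hat X)\le1/2$ or $K(d)\RBE(\hat X)<1/2$, then
$$\RBE(\hat X)\le\EMBE(\hat X)\le K(d)\,\RBE(\hat X).$$
For Gaussian rational $f$ and $\hat X$, a deterministic algorithm computes $\min(\EMBE(\hat X),1/2)$ within a factor $2K(d)$, in time polynomial in the bit size of the input.
\end{theorem}

For small errors, the factor depends only on the size of the largest cluster in $\hat X$, and it is a constant when this size is bounded. The RBE also has a dual description in the style of the Oettli--Prager theorem \cite{OP}. Our second main theorem says that, unless $\mathrm P=\mathrm{NP}$, no efficiently computable measure improves the exponent of $d$.

\begin{theorem}\label{thm:intro2}
Fix $\alpha\in(0,1)$. Given $f$ with nonzero Gaussian rational coefficients, Gaussian rational points $\hat X$ and a rational $\eps\in(0,1/(2d)]$, it is NP-hard to distinguish
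$$\EMBE(\hat X)\le\eps\qquad\text{from}\qquad\EMBE(\hat X)>d^{1-\alpha}\eps.$$
\end{theorem}

The hard instances have large clusters, and their $\eps$ is exponentially small in a power of $d$.

Several ingredients have a history. For a single root, the element-wise backward error is an explicit scaled residual, see \cite[Section 2]{TVB}. Rouch\'e's theorem is a standard tool for enclosing clusters of roots \cite{Rump}. In control theory, Henrion, \v Sebek and Ku\v cera \cite{HSK} obtain convex sets of stable polynomials by constraining the quotient by a fixed central polynomial. The RBE uses the same idea with $\hat f$ as the center. Our choice of contours is related to the estimates for logarithmic derivatives of Macintyre and Fuchs \cite{MF}. On the negative side, NP-hardness is known for the component-wise distance of a matrix to singularity \cite{PR}, and for pole placement \cite{Fu} and stabilization \cite{Liu,Lof} by static output feedback. The last two papers also use Rouch\'e's theorem to localize groups of roots. We are not aware of an earlier approximation algorithm or hardness result for the EMBE of arbitrary polynomials.

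Section~\ref{sec:one} treats a single multiple root, where the factor $d$ is already visible. Section~\ref{sec:general} proves the equivalence of the two measures. Section~\ref{sec:complexity} contains the algorithm and the proof of Theorem~\ref{thm:intro2}.

\section{Backward Error for a Multiple Root}\label{sec:one}
Take $\hat f=(x-1)^d$, and let $\mathcal R(\eps)$ be the set of monic polynomials of degree $d$ whose roots lie within distance $\eps$ of $1$. It contains $(x-1-\eps)^d$ and $(x-1+\eps)^d$. The average of these polynomials has the roots
$$1+\sqrt{-1}\,\eps\cot\frac{(2l+1)\pi}{2d},\qquad l=0,\ldots,d-1,$$
and the farthest is at distance about $2d\eps/\pi$ from $1$. So passing to the convex hull of $\mathcal R(\eps)$ costs a factor of order $d$.

It costs no more than that. Each $g\in\mathcal R(\eps)$ satisfies
$$\left|\frac{g(z)}{\hat f(z)}-1\right|\le\Big(1+\frac1{5d}\Big)^d-1<\frac14\qquad\text{for }|z-1|=5d\eps.$$
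Conversely, a monic $g$ of degree $d$ with $|g-\hat f|\le|\hat f|/4$ on this circle has all its roots inside the circle, by Rouch\'e's theorem. We obtain the following.

\begin{proposition}
There is a convex set between $\mathcal R(\eps)$ and $\mathcal R(5d\eps)$.
\end{proposition}

Theorem~\ref{thm:intro1} extends this observation to clusters of all sizes and shapes. Theorem~\ref{thm:intro2} exploits the failure of convexity: we will encode a truth value by the position of a cluster.

\section{Backward Error for General Sets of Roots}\label{sec:general}
For $\eps>0$ we define
$$S(z)=\sum_{j=1}^d\frac{|\hat x_j|}{|z-\hat x_j|},\qquad\Omega(\eps)=\{z\in\C\setminus\hat X:\eps S(z)\le1/10\}.$$

\begin{definition}[Rouch\'e backward error]\label{def:rbe}
A polynomial $g$ is \emph{$\eps$-admissible} if $g\in\B(\eps)$ and
$$|g(z)-\hat f(z)|\le\tfrac14|\hat f(z)|\qquad\text{for all }z\in\Omega(\eps).$$
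The \emph{Rouch\'e backward error} $\RBE(\hat X)$ is the infimum of all $\eps>0$ for which an $\eps$-admissible polynomial exists.
\end{definition}

The $\eps$-admissible polynomials form a compact convex set which grows with $\eps$.

\subsection{Mixed Backward Stability implies Rouch\'e Backward Stability}
\begin{lemma}\label{lem:nec}
If $0<\eps\le1/2$ and $\EMBE(\hat X)\le\eps$, then an $\eps$-admissible polynomial exists.
\end{lemma}
\begin{proof}
Take $\tilde f\in\B(\eps)$ as in the definition of the EMBE. Then $|\tilde x_j|\le2|\hat x_j|$, so $|\hat x_j-\tilde x_j|\le2\eps|\hat x_j|$. For $z\in\Omega(\eps)$ we get
\[
\left|\frac{\tilde f(z)}{\hat f(z)}-1\right|=\left|\prod_{j=1}^d\Big(1+\frac{\hat x_j-\tilde x_j}{z-\hat x_j}\Big)-1\right|\le e^{2\eps S(z)}-1\le e^{1/5}-1<\frac14.\qedhere
\]
\end{proof}

Lower bounds for the EMBE can now be certified with finitely many evaluations.

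\begin{proposition}\label{prop:dual}
An $\eps$-admissible polynomial exists if and only if
\begin{equation}\label{eq:dual}
\Big|\sum_{l=1}^n\mu_l(f-\hat f)(z_l)\Big|\le\eps\sum_{i<d}|c_i|\Big|\sum_{l=1}^n\mu_lz_l^i\Big|+\frac14\sum_{l=1}^n|\mu_l\hat f(z_l)|
\end{equation}
for all $n\le2d+1$, all $z_1,\ldots,z_n\in\Omega(\eps)$ and all $\mu_1,\ldots,\mu_n\in\C$.
\end{proposition}
\begin{proof}
If $g$ is admissible, then \eqref{eq:dual} follows from $f-\hat f=(f-g)+(g-\hat f)$. Suppose there is no such $g$. Each $z\in\Omega(\eps)$ cuts out a compact convex subset of $\B(\eps)$, which has real dimension at most $2d$. By Helly's theorem, the conditions at some $n\le2d+1$ points $z_l$ are already incompatible. The compact convex set $\{((g-\hat f)(z_l))_l:g\in\B(\eps)\}$ is then disjoint from the closed polydisc with radii $|\hat f(z_l)|/4$. Strict separation gives $\mu_l$ with
$$\operatorname{Re}\sum_l\mu_l(g-\hat f)(z_l)>\frac14\sum_l|\mu_l\hat f(z_l)|\qquad\text{for all }g\in\B(\eps).$$
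Minimizing the left-hand side over $g$ shows that \eqref{eq:dual} fails.
\end{proof}

\begin{remark}\label{rem:tbe}
Let $f=(x^2-1)^2+\tau^2(x^3+x)$ and $\hat f=f+\tau x$, with $\tau>0$ small. Then $\TBE(\hat X)=\tau/\sqrt2$. Two roots of $\hat f$ lie at distance $(1/2+o(1))\sqrt\tau$ from each of $\pm1$, so $\pm1\in\Omega(\eps)$ for $\eps=\sqrt\tau/50$. With $(z_1,z_2)=(\mu_1,\mu_2)=(1,-1)$, inequality \eqref{eq:dual} reads $2\tau\le4\eps\tau^2+\tau/2+\tau^2$, which is false. Hence $\EMBE(\hat X)>\sqrt\tau/50$.
\end{remark}

\subsection{Rouch\'e Backward Stability implies Mixed Backward Stability}
For the converse we surround each $\hat x_j$ by a small circle contained in $\Omega(\eps)$. Different circles may intersect. Assume that $0<\eps\le1/(2K(d))$, and define the \emph{cluster size}
$$k=k(\eps)=\max_j\#\{i:|\hat x_i-\hat x_j|\le K(d)\eps|\hat x_j|\}\le d.$$
For a fixed $j$, put $\rho_i=|\hat x_i-\hat x_j|$ and $W_j(r)=\sum_{i=1}^d1/|r-\rho_i|$. We call $r>0$ a \emph{good radius} for $\hat x_j$ if
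\begin{equation}\label{eq:good}
r\le\tfrac38K(k)\eps|\hat x_j|\qquad\text{and}\qquad\eps|\hat x_j|W_j(r)\le0.08.
\end{equation}

\begin{lemma}\label{lem:circles}
Let $a=|\operatorname{Re}\hat x_j|+|\operatorname{Im}\hat x_j|$ and $s=K(k)\eps a/(16k)$. One of the radii $ls$, $l=2k,\ldots,4k-1$, satisfies \eqref{eq:good}, even with $0.066$ in place of $0.08$. Every circle with center $\hat x_j$ and good radius lies in $\Omega(\eps)$.
\end{lemma}
\begin{proof}
Since $|\hat x_j|\le a\le\frac32|\hat x_j|$, all $2k$ candidates satisfy the first inequality in \eqref{eq:good}. Call $i$ \emph{near} if $\rho_i\le K(d)\eps|\hat x_j|$. Discard the candidates at distance less than $s/2$ from some near $\rho_i$. There are at most $k$ near indices, and each removes at most one candidate, so at least $k$ candidates remain. For a near $i$, the sum of $1/|r-\rho_i|$ over the remaining candidates is at most
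$$\frac2s\sum_{n=0}^{2k-1}\frac1{n+1/2}\le\frac2s(2+\ln2k)\le\frac2s\cdot\frac{K(k)}{500k}\le\frac{0.064}{\eps|\hat x_j|}.$$
By averaging, there is a remaining $r$ for which the near indices contribute at most $0.064$ to $\eps|\hat x_j|W_j(r)$. The other indices have $\rho_i-r\ge\frac58K(d)\eps|\hat x_j|$, and together contribute at most $8d/(5K(d))<0.002$.

Now let $r$ be good and $|z-\hat x_j|=r$. Then $|z|\le\frac{19}{16}|\hat x_j|$ and $|z-\hat x_i|\ge|r-\rho_i|$. Using $|\hat x_i|\le|z-\hat x_i|+|z|$, we find
\[
\eps S(z)\le\eps d+\eps|z|W_j(r)\le\tfrac1{3000}+0.095<\tfrac1{10}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rouche}
For each $j$, let $\mathcal C_j$ be a circle with center $\hat x_j$ and good radius. If $g\in\B(K(k)\eps)$ satisfies $|g-\hat f|<|\hat f|$ on all $\mathcal C_j$, then $\EMBE(\hat X)\le K(k)\eps$.
\end{lemma}
\begin{proof}
The polynomials $\hat f+t(g-\hat f)$, $0\le t\le1$, have the same leading coefficient. Their roots can therefore be listed as continuous functions $x_j(t)$ with $x_j(0)=\hat x_j$. None of these polynomials vanishes on $\mathcal C_j$, so $x_j(t)$ stays inside $\mathcal C_j$. Thus $\tilde x_j=x_j(1)$ satisfies $|\tilde x_j-\hat x_j|\le\frac38K(k)\eps|\hat x_j|$. In particular $|\tilde x_j|\ge\frac{13}{16}|\hat x_j|$, and so $|\tilde x_j-\hat x_j|\le K(k)\eps|\tilde x_j|$.
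\end{proof}

\begin{theorem}\label{thm:equiv}
If $\EMBE(\hat X)\le1/2$, then $\RBE(\hat X)\le\EMBE(\hat X)$. If $\RBE(\hat X)<\eps\le1/(2K(d))$, then $\EMBE(\hat X)\le K(k(\eps))\,\eps$. In particular, we always have
$$\min(\EMBE(\hat X),1/2)\le K(d)\,\RBE(\hat X).$$
\end{theorem}
\begin{proof}
The first statement is Lemma~\ref{lem:nec}. For the second, apply Lemma~\ref{lem:rouche} to an $\eps$-admissible polynomial and the circles of Lemma~\ref{lem:circles}. The last statement is trivial if $K(d)\RBE(\hat X)\ge1/2$. Otherwise, let $\eps$ decrease to $\RBE(\hat X)$.
\end{proof}

\begin{remark}\label{rem:structure}
Theorem~\ref{thm:equiv} uses only that $\B(\eps)$ is an increasing family of sets of polynomials with leading term $c_dx^d$. It therefore holds, with the same constants, for real perturbations, for perturbations of the lower coefficients in the Chebyshev basis, and for the convention of \cite[Definition 3.1]{TTVB}, which lets a zero coefficient change by $\eps$. In each of these cases the admissible set is convex.
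\end{remark}

\section{Computational Complexity}\label{sec:complexity}
Inputs now consist of Gaussian rationals written in binary, with all $d+1$ coefficients listed, and we count bit operations.

\subsection{An Estimate by Linear Programming}
To pass from circles to finitely many points we use the rational Bernstein inequality of Borwein and Erd\'elyi \cite{BE}, in the following slightly weakened form. If $R(z)=P(z)/\prod_{i=1}^d(z-a_i)$ with $\deg P\le d$ and $|a_i|\ne1$, then
\begin{equation}\label{eq:bernstein}
|R'(z)|\le\sum_{i=1}^d\frac{\big|1-|a_i|^2\big|}{|z-a_i|^2}\;\max_{|w|=1}|R(w)|\qquad\text{for }|z|=1.
\end{equation}

Let $0<\eps\le1/(2K(d))$ be rational. The numbers $\rho_i^2$ are rational, and $W_j(r)=\sum_i(r+\rho_i)/|r^2-\rho_i^2|$. So in polynomial time we can compute $k(\eps)$, and evaluate $W_j$ with relative error at most $5\%$ at those candidates of Lemma~\ref{lem:circles} where it is finite. The candidate $r_j$ with the smallest computed value is a good rational radius. On the corresponding circle $\mathcal C_j$ we use the Gaussian rational \emph{nodes}
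$$\hat x_j\pm r_j\frac{K(d)+n\sqrt{-1}}{K(d)-n\sqrt{-1}},\qquad n\in\mathbb Z,\quad|n|\le K(d).$$

\begin{lemma}\label{lem:sample}
Let $\deg g\le d$ and $R=g/\hat f-1$. The maximum of $|R|$ on $\mathcal C_j$ is at most twice its maximum at the nodes on $\mathcal C_j$.
\end{lemma}
\begin{proof}
Rescale $\mathcal C_j$ to the unit circle, so that $|a_i|=\rho_i/r_j$. The $i$-th term of the sum in \eqref{eq:bernstein} is at most $1+2/\big|1-|a_i|\big|$. By \eqref{eq:good}, the sum is at most
$$d+2r_jW_j(r_j)\le d+0.06K(k)\le K(d)/10.$$
Every point of $\mathcal C_j$ is within an angle $1/K(d)$ of a node. Hence the two maxima differ by at most a tenth of the larger one.
\end{proof}

Let $\LP(\eps)$ be the following feasibility problem: find $\delta_0,\ldots,\delta_{d-1}\in\C$, with real and imaginary parts in $[-\eps,\eps]$, such that for
$$g=c_dx^d+\sum_{i<d}c_i(1+\delta_i)x^i$$
the real and imaginary parts of $g/\hat f-1$ lie in $[-1/4,1/4]$ at every node. This is a rational linear program with $2d$ real unknowns and $O(dK(d))$ inequalities.

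\begin{theorem}\label{thm:alg}
A deterministic polynomial time algorithm computes a number $E$ with
$$E\le\min(\EMBE(\hat X),1/2)\le2K(d)E.$$
If $0<\EMBE(\hat X)\le1/(2K(d))$, then $K(d)$ can be replaced by $K(k)$ in this inequality, where $k=k(2\,\EMBE(\hat X))$.
\end{theorem}
\begin{proof}
If $\EMBE(\hat X)\le\eps$, then $\LP(\eps)$ is feasible by Lemmas~\ref{lem:nec} and~\ref{lem:circles}. Conversely, a solution $g$ lies in $\B(\sqrt2\eps)$, and Lemma~\ref{lem:sample} gives $|g/\hat f-1|\le\sqrt2/2$ on all circles. So $\EMBE(\hat X)\le K(k(\eps))\eps$ by Lemma~\ref{lem:rouche}.

If $\hat f=f$, return $0$. Otherwise, start with $\eps=1/(2K(d))$, halve $\eps$ until $\LP(\eps)$ is infeasible, and return this value as $E$. Then $E<\EMBE(\hat X)$. Moreover, either $E=1/(2K(d))$, or $\LP(2E)$ is feasible and $\EMBE(\hat X)\le2K(k(2E))E$. This proves both estimates, as $k(\cdot)$ is nondecreasing.

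It remains to bound the number of halvings. If $\EMBE(\hat X)\le1/2$, comparing the expansions of $\hat f$ and $\tilde f$ in terms of their roots gives
$$|c_i-\hat c_i|\le\EMBE(\hat X)\Big(|c_i|+2^{d+1}|c_d|\prod_j(1+|\hat x_j|)\Big).$$
Some $c_i-\hat c_i$ is a nonzero Gaussian rational of polynomial size. Hence $\log(1/\EMBE(\hat X))$ is polynomially bounded, and we solve polynomially many linear programs of polynomial size.
\end{proof}

\subsection{Splittings of Balanced Matrices}
We turn to Theorem~\ref{thm:intro2}. A \emph{line} of a matrix is a row or a column. We call an integer matrix $\Gamma$ \emph{balanced} if its entries lie in $[-5,5]$ and each line has sum zero and at most five nonzero entries. A \emph{position} is the location $e$ of a nonzero entry $\gamma_e$. A \emph{splitting} is a set of positions whose entries sum to zero in every line. The empty set and the set of all positions are the \emph{trivial} splittings.

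We reduce from positive one-in-three satisfiability, which is NP-complete \cite[Problem LO4]{GJ}. An instance is a system of equations $\xi_a+\xi_b+\xi_c=1$, to be solved in $\{0,1\}$. We assume that every variable occurs in some equation.

\begin{lemma}\label{lem:sat}
From such a system one can construct in polynomial time a balanced matrix $\Gamma$, with positions $e_+,e_-$ in its first row and $\gamma_{e_\pm}=\pm1$, such that the following holds. If the system is solvable, some splitting contains $e_+$ but not $e_-$. Otherwise all splittings are trivial.
\end{lemma}
\begin{proof}
Add two variables $\top,\bot$. Consider the linear form $\top-\bot-\top+\bot$, regarded as having four terms. For each equation, consider also the form $\xi_a+\xi_b+\xi_c-\top-2\bot$ and its negative. The terms containing a given variable can be listed as $o_1,\ldots,o_{2r}$ so that their coefficients satisfy $w_{2i}=-w_{2i-1}$.

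The matrix has a row for each form, beginning with the four-term form, and a row for each term. To \emph{join} one row to another with weight $w$ means to add a column with entry $w$ in the former row and $-w$ in the latter. Join each form to each of its terms, with the coefficient of the term as weight. For each variable, join $o_i$ to $o_{i+1}$ cyclically with weight $3+w_1+\cdots+w_i\in[1,5]$. The resulting matrix is balanced. Let $e_+,e_-$ be the positions in the first row that belong to its first two terms.

A column has two nonzero entries, and the row of a term has three. In both cases no nonempty proper subset of them sums to zero. Splittings therefore correspond exactly to assignments of $0$ or $1$ to the variables for which all forms vanish. If $\top=\bot$, all variables share this value and the splitting is trivial. The assignments with $(\top,\bot)=(1,0)$ are the solutions of the system, and those with $(\top,\bot)=(0,1)$ are their complements.
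\end{proof}

The next lemma produces a discrete choice from linear relations between polynomials.

\begin{lemma}\label{lem:rigid}
For each $\alpha\in(0,1)$ there is a constant $C_\alpha$ with the following property. Let $\Gamma$ be a balanced matrix with $N\ge2$ positions and only trivial splittings, and let $m\ge N^{C_\alpha}$. For each position $e$, let
$$P_e(w)=w^m+a_ew^{m-1}+\cdots$$
have all its roots in $|w|\le m^{1-\alpha}$. Suppose that, for each line, the coefficients of $\sum_{e\in\textup{line}}\gamma_eP_e$ have modulus at most $2^{-m}$. Then $|a_e-a_{e'}|<m/2$ for all $e,e'$.
\end{lemma}
\begin{proof}
In this proof, constants depend only on $\alpha$, and $\|\cdot\|$ is the largest modulus of a coefficient. Put $L=\lceil2/\alpha\rceil$.

First consider a single nonzero line. For a tuple $\mathbf u=(u_e)_{e\in\text{line}}$ of polynomials of degree at most $L$ with $u_e(0)=0$, write
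$$\sum_{e\in\text{line}}\gamma_e\exp(u_e(s))=\sum_{j\ge0}\Phi_j(\mathbf u)s^j.$$
The $\Phi_j$ are polynomials in the coefficients of $\mathbf u$. By Hilbert's basis theorem, their common zero set $Z\ni0$ is defined by $\Phi_0,\ldots,\Phi_J$ for some $J\ge L$. Exponentials of distinct polynomials vanishing at $0$ are linearly independent. (This is a case of Borel's theorem. Allow polynomial coefficients, divide by one exponential, differentiate until its term disappears, and use induction.) So at a point of $Z$, the $\gamma_e$ sum to zero over each maximal group of equal $u_e$. The \L ojasiewicz inequality \cite[Section 2.6]{BCR} gives $C',\nu>0$ with
\begin{equation}\label{eq:loj}
\operatorname{dist}(\mathbf u,Z)\le C'\max_{j\le J}|\Phi_j(\mathbf u)|^\nu\qquad\text{whenever all }\|u_e\|\le1.
\end{equation}
Only finitely many lists of entries can occur in a line, so $J,C',\nu$ can be chosen to depend on $\alpha$ alone.

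Now suppose that $|a_{e_1}-a_{e_0}|\ge m/2$. Let
$$R_e(s)=(s/m)^mP_e(m/s)=\prod_{i=1}^m(1-w_{e,i}s/m),\qquad\log\frac{R_e(s)}{R_{e_0}(s)}=\sum_{j\ge1}b_{e,j}s^j,$$
where the $w_{e,i}$ are the roots of $P_e$. Then $|b_{e,j}|\le2m^{1-\alpha j}$ and $|b_{e_1,1}|\ge1/2$. We rescale by setting
$$\sigma=\max_{e,\,1\le j\le L}|b_{e,j}|^{1/j}\ge\frac12,\qquad u_e(s)=\sum_{j=1}^Lb_{e,j}(s/\sigma)^j.$$
Thus $u_{e_0}=0$ and $\max_e\|u_e\|=1$. For $L<j\le J$ we have $b_{e,j}\sigma^{-j}=O(1/m)$. Hence the Taylor coefficients of $\exp(u_e(s))$ and $(R_e/R_{e_0})(s/\sigma)$ up to order $J$ differ by $O(1/m)$. On each line, $\|\sum\gamma_eR_e\|\le2^{-m}$, while the coefficients of $1/R_{e_0}$ up to order $J$ have modulus at most $m^J$. It follows that
$$\Phi_j(\mathbf u)=O(1/m+m^J2^{-m})=O(1/m),\qquad j\le J.$$

By \eqref{eq:loj}, the positions of each line can be partitioned into groups with sum zero, such that $\|u_e-u_{e'}\|=O(m^{-\nu})$ within a group. Connect two positions if they share a group. A connected component meets each line in a union of groups, so it is a splitting. There is thus only one component, and
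$$1=\max_e\|u_e-u_{e_0}\|=O(Nm^{-\nu}).$$
This is impossible if $C_\alpha$ is large enough.
\end{proof}

\subsection{From Balanced Matrices to Roots of Polynomials}
We now attach a cluster of roots to each position of the matrix $\Gamma$ of Lemma~\ref{lem:sat}. Zero coefficients of $f$ will impose the relations of Lemma~\ref{lem:rigid}. One further set of coefficients will force the clusters at $e_+$ and $e_-$ to move differently. We first allow algebraic data and zero coefficients, and remove both at the end.

\paragraph{Placing the matrix.}
Let $p$ be the least power of $2$ such that $p/2$ is at least the number of rows. Let $q$ be the least power of $3$ such that $q/3$ is at least the number of columns. Put $M=pq\ge36$ and $i_*=M/6$, and let $U_n$ denote the group of $n$-th roots of unity. Each $\zeta\in U_M$ is uniquely a product $ab$ with $a\in U_p$, $b\in U_q$. The $i_*$-th power maps $U_p$ onto $U_2$ and $U_q$ onto $U_3$.

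Label the rows by distinct $a\in U_p$, with $a^{i_*}=-1$ for the first row and $a^{i_*}=1$ for the others. Label the columns by distinct $b\in U_q$, with $b^{i_*}=\omega$ for the columns of $e_\pm$ and $b^{i_*}=1$ for the others, where $\omega$ is a fixed primitive third root of unity. Padding with zeros, we get numbers $\gamma_\zeta$, $\zeta\in U_M$. The lines are now the cosets of $U_p$ and $U_q$.

Call $i$ a \emph{line exponent} if $p\mid i$ or $q\mid i$. In that case $\zeta^i$ is constant on each column or on each row. For any other $i$, the sum of $\zeta^i$ over every line is zero. Put $\beta=2(1-\omega^{-1})$. If a function $\varphi$ on $U_M$ vanishes wherever $\gamma$ does, then
\begin{equation}\label{eq:star}
\sum_\zeta\zeta^{-i_*}\varphi_\zeta=\beta(\varphi_{e_+}+\varphi_{e_-})-2\sum_{\zeta\in\text{first row}}\varphi_\zeta+\sum_{b\in U_q}b^{-i_*}\sum_{\zeta\in bU_p}\varphi_\zeta,
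\end{equation}
as one sees by comparing the coefficients of each $\varphi_\zeta$.

\paragraph{Local coordinates.}
Put $t=x^M-1$. Sorting exponents modulo $M$, every polynomial can be written uniquely as $G=\sum_{i=0}^{M-1}x^iG_i(t)$. For $\zeta\in U_M$ and $|t|<1$ we write $G^\zeta(t)=G(\zeta(1+t)^{1/M})$, using the principal branch. Then
\begin{equation}\label{eq:fourier}
G^\zeta(t)=\sum_i\zeta^i(1+t)^{i/M}G_i(t),\qquad(1+t)^{i/M}G_i(t)=\frac1M\sum_\zeta\zeta^{-i}G^\zeta(t).
\end{equation}
The Taylor coefficients of $(1+t)^{\pm i/M}$ have modulus at most $1$.

\paragraph{Parameters.}
Fix $\alpha\in(0,1/2)$ and a large integer $C\ge\max(2,C_\alpha)$ depending only on $\alpha$. Set
$$m=M^C,\qquad\theta=2^{-m^3},\qquad\delta=\theta^2,\qquad\eps=\theta^3,\qquad\kappa=\delta^m.$$
We write $A=O^*(B)$ if $|A|\le2^{cm^2}B$ for an absolute constant $c$. Factors such as $m^{O(m)}$ and $M^{O(mM)}$ are $O^*(1)$. By taking $C$ large, we may assume that each of the finitely many bounds $O^*(\theta)$ below is less than $2^{-m}$.

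\paragraph{The instance.}
Let $I$ consist of all $i\in\{0,\ldots,M-1\}$ other than $i_*$ and the line exponents. It contains $1$ and $M-1$. Define
$$h(x)=4Mx+\sum_{i\in I\setminus\{1\}}x^i.$$
For $|x|\le1+1/M$ we have $M\le|h(x)/x|\le7M$. Together with Cauchy's root bound, this shows that the roots $y_1,\ldots,y_{M-2}$ of $h/x$ satisfy $1+1/M<|y_l|\le4M+1$. Let $v(t)$ be the Taylor polynomial of order $2m-1$ of
$$\frac\beta M(1+t)^{-i_*/M}\big((t-\eps)^m-t^m\big).$$
Its coefficients are $O^*(\eps)$. We take
$$F=h(x)t^{2m}+\kappa x^{i_*}v(t),\qquad f=F/x.$$
Then $f$ is monic of degree $d=2mM+M-2$, and $c_0=4M$. The multiset $\hat X$ consists of the $y_l$ and, for each $\zeta\in U_M$, the $2m$ points $\zeta(1+t)^{1/M}$ for which
\begin{equation}\label{eq:cluster}
t^m\big(h(\zeta)t^m+\kappa\gamma_\zeta\big)=0.
\end{equation}
If $\gamma_\zeta=0$, this is a point of multiplicity $2m$. Otherwise it is an $m$-fold point surrounded by a ring of $m$ simple points. The $t$-coordinates $\tau$ of the ring satisfy $\delta/2\le|\tau|\le\delta$.

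\begin{lemma}\label{lem:yes}
If a splitting contains $e_+$ but not $e_-$, then $\EMBE(\hat X)\le\eps$.
\end{lemma}
\begin{proof}
Let $\lambda_\zeta$ be $1$ on the splitting and $0$ elsewhere, and put $\psi_\zeta(t)=\gamma_\zeta(t-\lambda_\zeta\eps)^m$. All line sums of $\psi$ vanish. Define $Q=\sum_ix^iQ_i(t)$, where $Q_i$ is the Taylor polynomial of order $2m-1$ of
$$(1+t)^{-i/M}\frac1M\sum_\zeta\zeta^{-i}\psi_\zeta(t).$$
The coefficients of $Q$ are $O^*(1)$. We have $Q_i=0$ for line exponents $i$, and $Q_{i_*}=v$ by \eqref{eq:star}. By \eqref{eq:fourier}, $Q^\zeta\equiv\psi_\zeta$ modulo $t^{2m}$.

Put $\tilde F=ht^{2m}+\kappa Q$. It differs from $F$ only in coefficients whose exponent is less than $2mM$ and lies in $I$ modulo $M$. These coefficients of $F$ are nonzero integers, and they change by $O^*(\kappa)\le\eps$. Hence $\tilde f=\tilde F/x$ lies in $\B(\eps)$. We now locate its roots.

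Near $\zeta$ we have $\tilde F^\zeta(t)=\kappa\psi_\zeta(t)+t^{2m}H(t)$, where $H=h^\zeta+\kappa(Q^\zeta-\psi_\zeta)/t^{2m}$. The last term is $O^*(\kappa)$ for $|t|\le1/2$, by the maximum principle. So for $|t|\le2\delta$ we can write $H=h(\zeta)V^m$ with $V=1+O^*(\delta)$ holomorphic. If $\gamma_\zeta=0$, then $\tilde F$ has a $2m$-fold root at $\zeta$, as required. Otherwise, with $\tau$ ranging over the nonzero roots of \eqref{eq:cluster},
$$\tilde F^\zeta(t)=h(\zeta)\prod_\tau\big(t^2V(t)-\tau(t-\lambda_\zeta\eps)\big).$$
The factor belonging to $\tau$ differs from $t(t-\tau)$ by at most $|\tau|\eps+O^*(\delta^3)\le2|\tau|\eps$. On the circles $|t|=3\eps$ and $|t-\tau|=3\eps$ we have
$$|t(t-\tau)|\ge3\eps(|\tau|-3\eps)>2|\tau|\eps.$$
By Rouch\'e's theorem, this factor has one root within $3\eps$ of $0$ and one within $3\eps$ of $\tau$. In the variable $x$ these distances are at most $6\eps/M$, so the relative errors are at most $\eps$.

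Finally, take the union of the discs of radius $\eps/(2M)$ around the $y_l$. There $|t|\ge1/2$, so $\tilde F/(xt^{2m})=h/x+O^*(\kappa)$. On its boundary $|h/x|\ge(\eps/(2M))^M$, which exceeds the error term because $\kappa=\theta^{2m}$ and $2m>3M$. By Rouch\'e's theorem, each component contains as many roots of $\tilde F$ as points $y_l$. The components have diameter less than $\eps$ and lie outside the unit disc. This accounts for all $d$ roots of $\tilde f$.
\end{proof}

\begin{lemma}\label{lem:no}
Suppose that all splittings are trivial, and let $\eta=m^{1-\alpha}\eps/(2M)$. Then no monic $\tilde f$ of degree $d$ has coefficients and roots satisfying
$$|\tilde c_i-c_i|\le\eta|c_i|+\kappa\eps^{m+1}\quad\text{for all }i,\qquad|\hat x_j-\tilde x_j|\le\eta|\tilde x_j|\quad\text{for all }j.$$
\end{lemma}
\begin{proof}
Suppose that $\tilde f$ exists, and put $\tilde F=x\tilde f$. Fix $\zeta\in U_M$. The $2m$ roots of $\tilde F$ near $\zeta$ have $t$-coordinates $\tilde t_1,\ldots,\tilde t_{2m}$ within $2M\eta=m^{1-\alpha}\eps$ of the corresponding roots of \eqref{eq:cluster}. We claim that
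\begin{equation}\label{eq:local}
\tilde F^\zeta(t)=h(\zeta)\big(1+O^*(\delta)\big)\prod_{l=1}^{2m}(t-\tilde t_l)\qquad\text{for }|t|\le\eps.
\end{equation}
To see this, compare the linear factors of $\tilde F$ with those of the monic polynomial $ht^{2m}$. Corresponding roots differ by $O(\delta)$. The roots of $ht^{2m}$ other than $\zeta$ are at distance at least $1/M$ from $\zeta$, so moving them multiplies the product by $1+O^*(\delta)$. For a root $\tilde x$ near $\zeta$ with coordinate $\tilde t$, the divided differences $(x-\tilde x)/(t-\tilde t)$ and $(x-\zeta)/t$ are both $(\zeta/M)(1+O(\delta))$. Since also $h^\zeta(t)=h(\zeta)(1+O^*(\eps))$, we obtain \eqref{eq:local}.

If $\gamma_\zeta\ne0$, write the $m$ coordinates that correspond to $t=0$ as $\eps w_l$, so that $|w_l|\le m^{1-\alpha}$. Set
$$P_\zeta(w)=\prod_{l=1}^m(w-w_l)=w^m+a_\zeta w^{m-1}+\cdots.$$
Because $\eps/\delta=\theta$, the other $m$ factors in \eqref{eq:local} have product $(1+O^*(\theta))\prod_\tau(-\tau)$, and $\prod_\tau(-\tau)=\kappa\gamma_\zeta/h(\zeta)$. Therefore
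\begin{equation}\label{eq:model}
\tilde F^\zeta(\eps w)=\kappa\eps^m\big(\gamma_\zeta P_\zeta(w)+O^*(\theta)\big)\qquad\text{for }|w|\le1.
\end{equation}
If $\gamma_\zeta=0$, then \eqref{eq:local} is $O^*(\eps^{2m})$, and \eqref{eq:model} holds with $P_\zeta=0$ and $a_\zeta=0$. By Cauchy's estimate, \eqref{eq:model} also holds for each Taylor coefficient in $w$.

By \eqref{eq:fourier}, the sum of $\tilde F^\zeta$ over a line involves only the $\tilde F_i$ for which $i$ is a line exponent. For these $i$ we have $F_i=0$, so the sum is $O^*(\kappa\eps^{m+1})$ for $|t|\le\eps$. By \eqref{eq:model}, all coefficients of $\sum_{\zeta\in\text{line}}\gamma_\zeta P_\zeta$ are $O^*(\theta)\le2^{-m}$. As $\Gamma$ has at most $M$ positions, Lemma~\ref{lem:rigid} gives
\begin{equation}\label{eq:close}
|a_{e_+}-a_{e_-}|<m/2.
\end{equation}

On the other hand, we compute the coefficient of $t^{m-1}$ in $M(1+t)^{i_*/M}\tilde F_{i_*}(t)$ in two ways. The coefficients of $\tilde F_{i_*}-\kappa v$ are $O^*(\kappa\eps\eta+\kappa\eps^{m+1})=O^*(\kappa\eps^2)$. By the definition of $v$, the coefficient in question is
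$$\kappa\eps\big(-\beta m+O^*(\theta)\big).$$
By \eqref{eq:fourier}, \eqref{eq:model} and \eqref{eq:star}, and since the line sums of $\gamma_\zeta a_\zeta$ are $O^*(\theta)$, it also equals
$$\kappa\eps\Big(\sum_\zeta\zeta^{-i_*}\gamma_\zeta a_\zeta+O^*(\theta)\Big)=\kappa\eps\big(\beta(a_{e_+}-a_{e_-})+O^*(\theta)\big).$$
Hence $a_{e_+}-a_{e_-}=-m+O^*(\theta)$, which contradicts \eqref{eq:close}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro2}]
Take $C$ so large that also $m^\alpha\ge48M^2$. Since $d\le3mM$, we have
\begin{equation}\label{eq:gap}
\frac{\eta/2}{4\eps}=\frac{m^{1-\alpha}}{16M}\ge d^{1-2\alpha}.
\end{equation}
Replace each zero coefficient of $f$ by $\eps^{2d}$. Round the other coefficients, except $c_d=1$, and the points of $\hat X$ to Gaussian rationals with relative error at most $\eps$. Call the result $(f',\hat X')$. For fixed $\alpha$ this takes polynomial time. Indeed, $d$ and $\log(1/\eps)$ are polynomial in the size of the system, each coefficient of $f$ is an explicit integer or rational multiple of $\beta$, and the points of $\hat X$ require only radicals and approximate roots of $h$ \cite{Pan}.

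Suppose that the system is solvable, and take $\tilde f$ from Lemma~\ref{lem:yes}. Its coefficients vanish wherever those of $f$ do. Replace these coefficients by $\eps^{2d}$ as well. On the boundary of the union of the discs of radius $\eps/(4d)$ around the roots of $\tilde f$, we have $|\tilde f|\ge(\eps/(4d))^d$, while the change is at most $d(4M+3)^d\eps^{2d}$, which is smaller. By Rouch\'e's theorem the roots move by at most $\eps/2$. They have modulus greater than $1/2$. Adding the rounding errors, we find that the EMBE of $(f',\hat X')$ is at most $4\eps$.

Suppose that the system is not solvable. If the EMBE of $(f',\hat X')$ were at most $\eta/2$, a polynomial realizing it would satisfy the inequalities of Lemma~\ref{lem:no} for $(f,\hat X)$, because $\eta\ge8\eps$ and $2\eps^{2d}\le\kappa\eps^{m+1}$. So this EMBE exceeds $\eta/2$.

By \eqref{eq:gap}, the theorem follows with threshold $4\eps\le1/(2d)$ and exponent $1-2\alpha$. Since $\alpha\in(0,1/2)$ was arbitrary, the proof is complete.
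\end{proof}

\section{Conclusion}
When it is at most $1/2$, the element-wise mixed backward error is equivalent to the Rouch\'e backward error, and for Gaussian rational data it can be estimated within a factor $O(d\log d)$ in polynomial time. A factor $d^{1-\alpha}$ cannot be achieved in polynomial time unless $\mathrm P=\mathrm{NP}$. We do not know whether the logarithm can be removed. Our algorithm uses exact rational arithmetic, and we have not studied a floating point implementation.

\footnotesize
\begin{thebibliography}{TTVB20}
\bibitem[BCR98]{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[BE96]{BE} P.~Borwein and T.~Erd\'elyi. Sharp extensions of Bernstein's inequality to rational spaces. \emph{Mathematika}, 43:413--423, 1996.
\bibitem[Fu04]{Fu} M.~Fu. Pole placement via static output feedback is NP-hard. \emph{IEEE Trans.\ Automat.\ Control}, 49:855--857, 2004.
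\bibitem[GJ79]{GJ} M.~R.~Garey and D.~S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem[H\v SK03]{HSK} D.~Henrion, M.~\v Sebek and V.~Ku\v cera. Positive polynomials and robust stabilization with fixed-order controllers. \emph{IEEE Trans.\ Automat.\ Control}, 48:1178--1186, 2003.
\bibitem[Liu26]{Liu} Z.~Liu. Computational complexity of static output feedback stabilization. arXiv:2610.00390, 2026.
\bibitem[L\"of26]{Lof} J.~L\"ofberg. Static output-feedback stabilization is NP-hard. arXiv:2609.16886, 2026.
\bibitem[MF40]{MF} A.~J.~Macintyre and W.~H.~J.~Fuchs. Inequalities for the logarithmic derivatives of a polynomial. \emph{J.~London Math.\ Soc.}, 15:162--168, 1940.
\bibitem[MVD15]{MVD} N.~Mastronardi and P.~Van Dooren. Revisiting the stability of computing the roots of a quadratic polynomial. \emph{Electron.\ Trans.\ Numer.\ Anal.}, 44, 2015. arXiv:1409.8072.
\bibitem[OP64]{OP} W.~Oettli and W.~Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. \emph{Numer.\ Math.}, 6:405--409, 1964.
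\bibitem[Pan02]{Pan} V.~Y.~Pan. Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding. \emph{J.~Symbolic Comput.}, 33:701--733, 2002.
\bibitem[PR93]{PR} S.~Poljak and J.~Rohn. Checking robust nonsingularity is NP-hard. \emph{Math.\ Control Signals Systems}, 6:1--9, 1993.
\bibitem[Rum03]{Rump} S.~M.~Rump. Ten methods to bound multiple roots of polynomials. \emph{J.~Comput.\ Appl.\ Math.}, 156:403--432, 2003.
\bibitem[TTVB20]{TTVB} S.~Telen, S.~Timme and M.~Van Barel. Backward error measures for roots of polynomials. arXiv:2003.09618, 2020.
\bibitem[TVB20]{TVB} F.~Tisseur and M.~Van Barel. Min-max elementwise backward error for roots of polynomials and a corresponding backward stable root finder. arXiv:2001.05281, 2020.
\end{thebibliography}
\end{document}
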